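# On the least favourable spectrum for Gaussian statistical manifolds: two atoms and a continuum

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the number of parameters is fixed, Jeffreys' prior is asymptotically least favourable. We ask what replaces it on the manifold of $m\times m$ covariance matrices with eigenvalues in $[1,4^s]$, when the sample size $N$ is proportional to $m$. Least favourable priors then share a limiting spectrum, and we study its shape. It always has isolated atoms at both ends of the interval, so Jeffreys' prior is never least favourable. If $N/m\le(3-\sqrt5)/2$ it has nothing else, whatever the value of $s$. However, it is not always discrete. For large $s$ the two-atom solution breaks down near $N/m=0.771$, and an absolutely continuous component appears. Finally, for large $N/m$ the minmax regret exceeds its classical value by order $m^2(N/m)^{-2/3}$, which dominates the scalar curvature term.

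## I. Introduction

The minmax regret measures the complexity of a statistical model by the cost of coding data without knowing the parameter. For a smooth model of fixed dimension it is governed by the Fisher volume, and the hardest prior is asymptotically that of Jeffreys [2], [3].

Mera, Mateus and Carvalho [1] proposed a correction involving the scalar curvature. They applied it to principal component analysis (PCA), through the centred Gaussian distributions with covariance in
$$M(s)=\{q:\ I_m\le q\le\kappa I_m\},\qquad \kappa=4^s>1 .$$
As in their work, the minmax regret is $\mathcal R_N=\inf_Q\sup_qD_{KL}(p_q^N\|Q)$. Its classical approximation [3] is
$$\mathcal R^{\rm cl}_N=\frac{m(m+1)}4\log\frac N{2\pi e}+\log\operatorname{vol}(M(s)),\tag{1}$$
and the curvature term of [1] is $(m+2)m(m-1)/(24N)$. This term reaches the order $m^2$ of the number of parameters when $N$ is comparable to $m$. In that regime there is no reason for Jeffreys' prior to remain the hardest one. We therefore let $m,N\to\infty$ with $N/m\to\alpha\in(0,\infty)$ and ask: *what is the spectrum of the matrices in $M(s)$ that are hardest to code?*

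One would expect a discrete answer. For a scalar parameter confined to an interval, Smith's analyticity argument [5] gives a least favourable prior with finitely many atoms, and such priors are known to favour the boundary of the model [6]. We confirm this expectation for $\alpha\le(3-\sqrt5)/2$ and every $s$, where the limiting spectrum has exactly two atoms. Our main result is that it fails in general. Let $\alpha_*\approx0.771$ be the root in $(\frac12,1)$ of
$$2\alpha\log(2\alpha)-(2\alpha-1)\log(2\alpha-1)=1.\tag{2}$$
For every large $s$ there is an interval of ratios near $\alpha_*$ on which the spectrum is
$$\mu_*=p_1\delta_1+p_2\delta_\kappa+h(x)\,dx,\qquad p_1,p_2>0,\tag{3}$$
where $h$ is continuous and its support is a nondegenerate interval inside $(1,\kappa)$. We also show that the correction to (1) has order $m^2\alpha^{-2/3}$ for large $\alpha$.

The closest earlier work concerns noncoherent fading channels, which are the complex version of this model [7]. Under an average power constraint, and as the signal-to-noise ratio tends to infinity, the optimal input is uniform on a Grassmannian for few receive antennas [8] and has a matrix Beta spectrum for many [9]. Here the constraint is on the amplitude, as in Smith's problem, and the results hold at finite $s$. The reduction in Section II is only a tool. Its analogue for additive matrix denoising with a given prior is in [10]. For Gaussian location models, the limits of the classical expansion in high dimension are studied in [11].

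In Section II we express optimality through a logarithmic potential and find the end atoms. Section III treats small samples, Section IV proves (3), and Section V compares the regret with (1). Section VI concludes. Two technical proofs are left to the appendices.

## II. The potential underlying the minmax regret

Rescaling the data does not change $\mathcal R_N$, and $q\mapsto\kappa q^{-1}$ is an isometry of $M(s)$. We may therefore index the model by its precision matrix $P\in M(s)$, whose empirical spectral law we denote by $\mu_P$. Our statements transfer to covariances through $x\mapsto\kappa/x$.

By the capacity theorem [4], $\mathcal R_N$ is the supremum over priors $\Pi$ of the mutual information $I(\Pi)$ between parameter and data. We call a sequence of priors *least favourable* if $I(\Pi)=\mathcal R_N-o(m^2)$.

For a probability measure $\mu$ on $[1,\kappa]$, set
$$Z(w)=\frac1w-\frac1\alpha\int\frac{d\mu(x)}{w-x},\qquad e_x(w)=\frac{|w|^2}{|w-x|^2},\qquad K(w)=\int e_x(w)\,d\mu(x).$$
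Then
$$\operatorname{Im}Z(w)=-\frac{\operatorname{Im}w}{|w|^2}\Big(1-\frac{K(w)}\alpha\Big).\tag{4}$$
Since $e_x=|1-x/w|^{-2}$, the function $K$ decreases strictly along each half circle $\operatorname{Re}(1/w)=\text{const}$, from its real foot to the origin.

We recall the Marchenko–Pastur theory in the form given in [12], [13]. Let $X$ be the data matrix divided by $\sqrt N$. If $\mu_P\to\mu$, the spectral law of $X^TX$ converges to a compactly supported law $\rho$ on $[0,\infty)$. Its Cauchy transform $G(z)=\int(z-y)^{-1}d\rho(y)$ maps the lower half plane conformally onto $\{w\in\mathbb C^+:K<\alpha\}$, with inverse $Z$. It has continuous boundary values $w(y)=G(y-i0)$ for $y\ne0$, and
$$\alpha\rho=(\alpha-1)_+\delta_0+\lambda,\qquad d\lambda=\frac\alpha\pi\operatorname{Im}w(y)\,dy .$$

We regard $\lambda$ also as the charge $\frac\alpha\pi\operatorname{Im}w\,|dZ|$, of mass $\min(\alpha,1)$, on the curve $\{K=\alpha\}\cap\mathbb C^+$. On this curve, the imaginary part of $wZ(w)=wy$ gives
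$$\hat x:=y|w|^2=\frac1\alpha\int x\,e_x(w)\,d\mu(x).\tag{5}$$
Thus $\hat x$ is a weighted mean of $\mu$. It is the shrinkage estimate of Ledoit and Péché [15].

If $\alpha<1$, let
$$L(\mu)=\min_{u>0}\Big[\int\log(x+u)\,d\mu-\alpha\log u\Big],$$
let $u$ be the minimizer, and put $t(x)=u/(x+u)$. If $\alpha\ge1$, put $u=\infty$ and $t=1$, and omit all terms multiplied by $(1-\alpha)_+$. In both cases $\int t\,d\mu=\min(\alpha,1)$ and $G(0^-)=-u$.

With $d\omega=\frac2\pi(\operatorname{Im}w)^2|w|^{-4}dA(w)$ on $\mathbb C^+$, define
$$\Phi(\mu)=\int\big[(\alpha-e_1)_+^2-(\alpha-K)_+^2\big]d\omega+(2\alpha-1)\int\log x\,d\mu+(1-\alpha)_+\big(L(\mu)-L(\delta_1)\big),\tag{6}$$
$$\phi_\mu(x)=2\int\log|w-x|\,d\lambda+(1-\alpha)_+\log(x+u)-\log x.\tag{7}$$

**Proposition 1.**

1. *$\Phi$ is continuous and strictly concave, so it has a unique maximizer $\mu_*$, and $\mathcal R_N/m^2\to\Phi(\mu_*)/2$.*
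2. *Under least favourable priors, $\mu_P\to\mu_*$ in probability. Conversely, uniform priors on orbits $\{UDU^T:U\in O(m)\}$ with $\mu_D\to\mu_*$ are least favourable.*
3. *The derivative of $\Phi$ at $\mu$ towards $\mu'$ is $\int\phi_\mu\,d(\mu'-\mu)$. Hence $\mu=\mu_*$ if and only if $\mu$ is carried by the maximum points of $\phi_\mu$ on $[1,\kappa]$.*
4. *For $\alpha<1$, $\phi_\mu(x)-\phi_\mu(1)$ is continuous in $(\alpha,\mu)$.*

The proof is in Appendix A. Our information on $\phi=\phi_\mu$ comes from two sum rules, obtained by the subordination method of Biane [14].

**Lemma 1.** *For each $x>0$ there is $\ell\ge0$ such that*
$$\int\frac{x^2\,d\lambda}{|w-x|^2}=\alpha(1-\ell),\qquad\int\frac x{\hat x}\,e_x(w)\,d\lambda=\alpha\Big(t(x)-\frac\ell{xZ(x)}\Big).\tag{8}$$
*If $\ell>0$, then $Z(x)$ is defined and positive. Otherwise the terms containing $\ell$ are omitted. If $x\notin\operatorname{supp}\mu$ and $K(x)\neq\alpha$, then $\ell=(1-K(x)/\alpha)_+$. Moreover, $\phi'$ is locally Lipschitz, $|x^2\phi''|\le2\alpha+2$, and*
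$$x\phi'(x)=\int\Big(\frac x{\hat x}-1\Big)e_x(w)\,d\lambda+\Big(\int t\,d\mu-t(x)\Big)+\alpha\ell\Big(\frac1{xZ(x)}-1\Big).\tag{9}$$

*Proof.* The function $xG/(x-G)$ maps $\mathbb C^-$ to $\mathbb C^+$, behaves like $1/z$ at infinity, and is real on $(-\infty,0)$. It is therefore the Cauchy transform of a probability measure $\rho^x$ on $[0,\infty)$. Its value at $0^-$ gives $\int y^{-1}d\rho^x=xt(x)$.

By Stieltjes inversion, $\rho^x$ equals $x^2|w-x|^{-2}\lambda/\alpha$ plus some mass $\ell$ on $\{y:w(y)=x\}$. At such a point $y=Z(x)$, because the bound $K<\alpha$ makes the integrand of $Z$ uniformly integrable as $G(z)\to x$. This proves (8). Off the support of $\mu$, there is no such point if $K(x)>\alpha$. If $K(x)<\alpha$, the mass is the residue $-x^2Z'(x)=1-K(x)/\alpha$.

Since $|\partial_x^2\log|w-x||\le|w-x|^{-2}$, the first identity and Fubini's theorem give the regularity of $\phi$. Finally, (9) follows from (7), (8) and
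$$2\operatorname{Re}\frac x{x-w}=1+\frac{x^2}{|w-x|^2}-e_x(w).\qquad∎$$

The bound on $\phi''$ upgrades Proposition 1(4) to continuity in $C^1$. The optimality condition passes to limits, so $\mu_*$ depends continuously on $\alpha<1$.

Under Jeffreys' prior the eigenvalues have density proportional to $\prod_{i<j}|x_i-x_j|\prod_ix_i^{-(m+1)/2}$. Write $\Sigma(\mu)=\iint\log|x-x'|\,d\mu\,d\mu$. By the large deviation principle for such ensembles [16], $2/m^2$ times the logarithm of the normalizing integral tends to
$$E_J=\max_\mu\Big[\Sigma(\mu)-\int\log x\,d\mu\Big],$$
and $\mu_P$ converges in probability to the maximizer. This maximizer is
$$d\mu_J=\frac{1+\sqrt\kappa/x}{2\pi\sqrt{(x-1)(\kappa-x)}}\,dx .$$
Indeed, $\mu_J$ is the average of the arcsine law and its image under $x\mapsto\kappa/x$, so
$$2\int\log|x-x'|\,d\mu_J(x')-\log x\quad\text{is constant on }[1,\kappa].\tag{10}$$

**Theorem 1.** *For all $\alpha$ and $s$, the points $1$ and $\kappa$ are isolated atoms of $\mu_*$, and $\phi_{\mu_*}'(1)<0<\phi_{\mu_*}'(\kappa)$. In particular, the mutual information of Jeffreys' prior falls short of $\mathcal R_N$ by order $m^2$.*

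*Proof.* By Appendix A, $\Phi$ vanishes on point masses, whose orbits carry no information. Strict concavity then shows that $\mu_*$ is not a point mass. By (5), $\hat x$ lies strictly between the extreme points $x_-<x_+$ of its support.

At $x_+$ the first term of (9) is positive. The second is nonnegative because $t$ is nonincreasing. So is the third, because $0<x_+Z(x_+)<1$ when $\ell>0$. All signs are reversed at $x_-$. Since $\phi$ is maximal at $x_\pm$, we get $x_-=1$ and $x_+=\kappa$, and no nearby point is a maximum.

The last assertion follows from $\mu_J\ne\mu_*$ and (22) below. ∎

## III. Small samples and the PCA model

**Theorem 2.** *If $\alpha\le(3-\sqrt5)/2$, then for every $s$ there is $p\in(0,1)$ such that $\mu_*=p\delta_1+(1-p)\delta_\kappa$.*

*Proof.* We show that $\phi_\mu$ has no local maximum on $(0,\infty)$, for any $\mu$. Let $x_0=u(1-\alpha)/\alpha$, so that $t(x_0)=\alpha$.

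We first claim that $\hat x\le x_0$. If $K(w)=\alpha$, the function
$$e_x(w)-t(x)=\frac{ux\,(x_1-x)}{(x+u)|w-x|^2},\qquad x_1=2\operatorname{Re}w+\frac{|w|^2}u,$$
has $\mu$-integral zero. Multiplying by $x-x_1$ and integrating gives $\alpha\hat x\le\int xt\,d\mu=u(1-\alpha)$, as claimed.

For $x<x_0$ we have $t>\alpha$, and the first identity in (8) gives
$$x^2\phi''\ge1-2\alpha-(1-\alpha)(1-t)^2>\alpha(1-3\alpha+\alpha^2)\ge0 .$$

For $x>x_0$ we have $t<\alpha$. The second identity and the claim give $\int e_x\,d\lambda\le\alpha t<\alpha^2$. In the variable $\xi=1/x$, up to a constant,
$$\phi=2\int\log|\xi-1/w|\,d\lambda+(1-\alpha)\log(\xi+1/u)-\alpha\log\xi .$$
Therefore
$$\xi^2\partial_\xi^2\phi\ge\alpha-2\int e_x\,d\lambda-(1-\alpha)t^2>\alpha(1-3\alpha+\alpha^2)\ge0 .$$
Thus the continuous function $\max(x,x_0)^2\phi'(x)$ is strictly increasing, which excludes a local maximum. ∎

In this range a least favourable prior picks a uniformly random principal subspace of dimension $\lfloor pm\rfloor$. It assigns variance $\kappa$ to that subspace and variance $1$ to its complement. This Grassmannian, a closed statistical manifold, has the same minmax regret as all of $M(s)$ up to $o(m^2)$.

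## IV. The birth of a continuous spectrum

Throughout this section $\frac12<\alpha<1$. The left side of (2) increases with $\alpha$ and equals $\frac12\log\frac{27}4<1$ at $\alpha=\frac34$, so $\alpha_*>\frac34$.

For large $s$ the two atoms decouple, so we first compute the potential $\phi_b$ of $\delta_1$, with a ratio $b$ in place of $\alpha$. Put $c=1/b$ and $k=1/x-1$. Then $\hat x=1$, $K(x)=k^{-2}$ and $xZ(x)=1+c/k$, and Lemma 1 gives
$$x\phi_b'(x)=-bk+\frac{b\,(k^2-c)_+^2}{k^2(k+c)} .$$
Define two profiles,
$$F_1=\tfrac12(\phi_{2\alpha}-\log x)\ \text{ on }[1,\infty),\qquad F_2=\tfrac12(\phi_{2\alpha-1}+\log x)\ \text{ on }(0,1],$$
with additive constants chosen so that $F_1(\infty)=F_2(0)=0$.

Use the respective values of $b$ and $c$. When $k^2\le c$ we have $2xF_1'=-bk-1$ and $2xF_2'=1-bk$. When $k^2>c$,
$$2xF_1'=-\frac{(1+k)(2k^2+ck-c)}{k^2(k+c)},\qquad2xF_2'=\frac{c-(2-c)k^2}{k^2(k+c)} .$$
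So each $F_i'$ changes sign at most once, from negative to positive, and $F_1'(1)<0<F_2'(1)$. At the far ends,
$$F_1(x)=-x^{-1}+O(x^{-2}),\qquad F_2(x)=-\frac{4\alpha-3}{4\alpha-2}\,x+O(x^2).\tag{11}$$
On the curve of $\delta_1$ we have $|w|^2=1/y=b|w-1|^2$. Substituting in (7), and using (23) for $F_1$, gives
$$2F_1(1)=1-2\alpha\log(2\alpha)+(2\alpha-1)\log(2\alpha-1),\qquad2F_2(1)=-\log(2\alpha-1)>0 .$$
Hence $F_1(1)$ has the sign of $\alpha_*-\alpha$. If $\alpha\le\alpha_*$, then $F_i(x)<F_i(1)$ for all $x\ne1$ in the domain of $F_i$.

**Theorem 3.** *For all sufficiently large $s$, the support of $\mu_*$ is $\{1,\kappa\}$ if $\frac12<\alpha<\alpha_*$, and is strictly larger if $\alpha_*<\alpha<1$. This holds locally uniformly in $\alpha$.*

*Proof.* Take $\mu=p\delta_1+(1-p)\delta_\kappa$ with $p<\alpha$ near $\frac12$, and let $\kappa\to\infty$. For $1\ll|w|\ll\kappa$, $K$ is close to $p$. On the two remaining scales,
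$$\alpha Z(w)\to\frac\alpha w-\frac p{w-1},\qquad\alpha\kappa Z(\kappa w)\to\frac{\alpha-p}w-\frac{1-p}{w-1}.$$
These limits correspond to $\delta_1$ with ratios $\alpha/p$ and $(\alpha-p)/(1-p)$, whose level curves are regular circles. So $\{K=\alpha\}\subset\mathbb C$ consists of two regular ovals $\Gamma_1,\Gamma_2$. After rescaling, their charges converge to $p$ and $1-p$ times the charges on those circles.

Up to a constant, $\phi(x)=\theta\log x+\tilde F_1(x)+\tilde F_2(x/\kappa)$, where $\theta=2\lambda(\Gamma_1)-1=2p-1+o(1)$ and
$$\tilde F_1(x)=2\int_{\Gamma_1}\log\Big|1-\frac wx\Big|d\lambda,\qquad\tilde F_2\Big(\frac x\kappa\Big)=2\int_{\Gamma_2}\log\Big|1-\frac xw\Big|d\lambda+(1-\alpha)\log\Big(1+\frac xu\Big).$$
The $\tilde F_i$ stay bounded. Hence $\phi(1)=\phi(\kappa)$ for some $p=\frac12+o(1)$, and by concavity this $p$ gives the best law on $\{1,\kappa\}$.

For this $p$ we have $\tilde F_i\to F_i$ locally in $C^1$, since (8) bounds the second derivatives. The power series of $\tilde F_1$ at infinity and of $\tilde F_2$ at zero converge to those of $F_1,F_2$ on fixed discs. Uniformly on $[1,\kappa]$, with $\vartheta=\log x/\log\kappa$,
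$$\phi(x)-\phi(1)=F_1(x)+F_2(x/\kappa)-(1-\vartheta)F_1(1)-\vartheta F_2(1)+o(1).\tag{12}$$

Suppose $\alpha<\alpha_*$. Then $\phi(x)-\phi(1)$ is negative on $(1,\kappa)$. Near the endpoints this follows from the signs of $F_i'(1)$. Elsewhere with $x$ or $\kappa/x$ bounded, it follows from $F_i<F_i(1)$. In the remaining range it follows from $F_1(1),F_2(1)>0$. So $\mu=\mu_*$.

If $\alpha>\alpha_*$, then (12) is positive at a large fixed $x$, so $\mu\ne\mu_*$. ∎

Let $\alpha_s$ be the infimum of the ratios $\alpha\ge\frac34$ for which $\mu_*$ charges $(1,\kappa)$. By Theorem 3, $\alpha_s\to\alpha_*$. Two lemmas describe what happens there.

**Lemma 2.** *Let $s$ be large and $\alpha=\alpha_s$. Then $\mu_*$ has two atoms and nothing else. Its potential attains its maximum over $[1,\kappa]$ at exactly one interior point $x_*$, where*
$$K(x_*)<\alpha,\qquad0<-\phi''(x_*)/\alpha<-Z'(x_*).\tag{13}$$

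*Proof.* The first claim follows by continuity from the left. Interior support points for ratios $\alpha\downarrow\alpha_s$ accumulate at a maximum point $x_*$ with $\phi'(x_*)=0$. It is interior by Theorem 1.

By (12) and the shape of the profiles at $\alpha_*$, every interior maximum point satisfies $x_*\to\infty$ and $x_*/\kappa\to0$ as $s\to\infty$. In that range, (11) and the convergence of the power series give
$$(x\partial_x)^2\phi=-\frac{1+o(1)}x-\Big(\frac{4\alpha_*-3}{4\alpha_*-2}+o(1)\Big)\frac x\kappa<0 .$$
So $x_*$ is unique, and $x_*^2\phi''(x_*)$ is negative and tends to zero. On the other hand,
$$-x_*^2Z'(x_*)=1-K(x_*)/\alpha\to1-1/(2\alpha_*)>0.\qquad∎$$

The next lemma constructs a continuous cluster whose charge cancels a given analytic field exactly. It is proved in Appendix B.

**Lemma 3.** *Let $\gamma,\sigma>0$ and $a^2=\sigma+1/\gamma$. For every large $R$ there is $\varepsilon>0$ with the following property. Let $Z^0,V$ be holomorphic on $|w|<R$, real on the real axis, and within $\varepsilon$ of $-\gamma w$ and $-w/a^2$ respectively. Then there are*

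- *a probability measure $\nu$, depending continuously on $(Z^0,V)$, with a continuous density whose support is an interval, and*
- *a conjugation-symmetric Jordan curve $\Gamma$ around that interval, on which $Z(w)=Z^0(w)-\int(w-x)^{-1}d\nu(x)$ is real,*

*such that*
$$E(x)=V(x)+\frac1\pi\int_\Gamma\frac{|\operatorname{Im}w|\,|dZ|}{x-w}\tag{14}$$
*vanishes inside $\Gamma$, and $xE(x)<0$ for real $x$ outside $\Gamma$ with $|x|\le R/2$. As $\varepsilon\to0$, $\nu$ tends to the semicircle law of variance $\sigma$, $\Gamma$ tends smoothly to a fixed ellipse, and the total charge in (14) tends to $2$.*

**Theorem 4.** *Let $s$ be sufficiently large. If $\alpha$ is close enough to $\alpha_s$ and $\mu_*$ charges $(1,\kappa)$, then $\mu_*$ has the form (3). Such ratios fill a nonempty open set, which accumulates at $\alpha_s$.*

*Proof.* The last sentence follows from the definition of $\alpha_s$ and the continuity of $\mu_*$.

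*Localization.* At $\alpha_s$, put $\gamma=-Z'(x_*)$ and $a^{-2}=-\phi''(x_*)/\alpha$. By (13), $\sigma=a^2-1/\gamma>0$. Choose a closed disc $B$ centred at $x_*$ on which $K<\alpha$, and a much smaller closed interval $J$ centred at $x_*$.

Now take $\alpha$ near $\alpha_s$. Interior support points of $\mu_*$ are critical maximum points of its potential, so they lie in $J$ by Lemma 2 and continuity. Write $\mu_*=\mu^0+\alpha\eta_*$, where $\mu^0$ consists of the end atoms and $\eta_*$ has mass $r^2>0$. Note that $r\to0$ as $\alpha\to\alpha_s$.

Let $\mathcal C$ be the compact convex set of laws $\mu=\mu^0+\alpha\eta$, with $\eta\geq0$ of mass $r^2$ on $J$. Since $\mu_*$ is the only maximizer of $\Phi$ on $\mathcal C$, it suffices to construct a maximizer of the form (3).

For $\mu\in\mathcal C$, the set $\{K=\alpha\}$ has a near part, within $O(r)$ of $J$, and a far part outside $B$. The far part consists of small perturbations of the regular ovals $\Gamma_1,\Gamma_2$. Accordingly,
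$$\frac{\phi_\mu'(x)}\alpha=V_\mu(x)+\frac1\pi\int_{\rm near}\frac{|\operatorname{Im}w|\,|dZ|}{x-w},\tag{15}$$
where $V_\mu$ collects the far charge and the last two terms of (7). The function $V_\mu$ is holomorphic on $B$ and depends continuously on $\mu$. As $\alpha\to\alpha_s$ it converges, uniformly on $\mathcal C$, to the function $\phi'/\alpha$ of Lemma 2. So it has a zero $x_\mu$ near $x_*$, and $V_\mu'\le-1/(2a^2)$ on $J$ if $J$ was chosen small.

*A fixed point.* Let $Z_0$ be the function $Z$ formed with $\mu^0$ alone. For $\alpha$ close to $\alpha_s$, Lemma 3 applies, with a large fixed $R$, to
$$Z^0(w)=\frac{Z_0(x_\mu+rw)-Z_0(x_\mu)}r,\qquad V(w)=\frac{V_\mu(x_\mu+rw)}r .$$
Let $\eta'$ be the image of $r^2\nu$ under $w\mapsto x_\mu+rw$. Then $\mu\mapsto\mu^0+\alpha\eta'$ is a continuous map of $\mathcal C$ into itself. By the Schauder–Tychonoff theorem it has a fixed point $\mu$, which has the form (3).

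*Optimality.* Let $\Gamma'=x_\mu+r\Gamma$. By (4), $K=\alpha$ on $\Gamma'$. We check that the near part has no other nonreal points.

Each half circle $\operatorname{Re}(1/w)=\text{const}$ meets $\{K=\alpha\}\cap\mathbb C^+$ at most once, and only if $K>\alpha$ at its foot. If the foot is inside $\Gamma'$, the meeting point lies on $\Gamma'$. On each of the two real segments between $\Gamma'$ and $\partial B$, the function $K$ is convex and at most $\alpha$ at both ends. Feet in those segments therefore contribute nothing.

It follows from (15) that $\phi_\mu'(x_\mu+rx)=\alpha rE(x)$. For $|x|\ge R/2$ with $x_\mu+rx\in J$, we have $xV(x)\le-x^2/(2a^2)$, while the integral in (14) is $O(1/|x|)$. So $xE(x)<0$ there too.

Hence $\phi_\mu$ is constant inside $\Gamma'$ and smaller on the rest of $J$. By Proposition 1(3), $\mu$ maximizes $\Phi$ on $\mathcal C$, and so $\mu=\mu_*$. ∎

The proof also shows where Smith's argument stops. The potential is analytic inside each oval but not across it. It can therefore be constant inside the new oval without being constant near the end atoms.

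## V. The minmax regret for large samples

**Theorem 5.** *For each $s$ there are $c,C>0$ such that, for all large $\alpha$,*
$$c\,\alpha^{-2/3}\le\lim_{N/m\to\alpha}\frac{\mathcal R_N-\mathcal R_N^{\rm cl}}{m^2}\le C\alpha^{-2/3}.$$

*Proof.* The Fisher volume of $M(s)$ is $2^{-m/2}\pi^{m(m+1)/4}/\big(m!\prod_{j\le m}\Gamma(j/2)\big)$ times the normalizing integral of Section II. Stirling's formula gives
$$2\mathcal R_N^{\rm cl}/m^2\to\tfrac12\log\alpha+\tfrac14+E_J.\tag{16}$$

*An identity.* Write $v=\operatorname{Im}w$. Integrating $e_xe_{x'}\,d\omega$ along a horizontal line gives $4v/(4v^2+(x-x')^2)$. Since $e_0=1$,
$$\int(e_xe_{x'}-e_1)\,d\omega=-\log|x-x'|\qquad(x,x'\ge0).\tag{17}$$
Let $K_J$ be the function $K$ of $\mu_J$, and put
$$T=(K-\alpha)_+^2-(K-K_J)^2 .$$
Insert $(\alpha-K)_+^2=(\alpha-K)^2-(K-\alpha)_+^2$ in (6), and use (17) and (10). For $\alpha>1$ the result is
$$\Phi(\mu)=b(\alpha)+E_J+\int T\,d\omega,\qquad b(\alpha)=\int\big[e_1^2-(e_1-\alpha)_+^2-e_1\big]d\omega.\tag{18}$$

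The measure $\omega$ is invariant under $w\mapsto1/\bar w$. Polar coordinates about $1$ then show that $R=e_1^{-1/2}$ has $\omega$-density $R^3/(1-R^2)$ on $(0,1)$ and $R/(R^2-1)$ on $(1,\infty)$. The ranges $R<\alpha^{-1/2}$, $\alpha^{-1/2}<R<1$ and $R>1$ contribute $\frac34+O(1/\alpha)$, $\frac12\log\alpha$ and $-\frac12$ to $b(\alpha)$. By (16), it remains to prove that $\max_\mu\int T\,d\omega\asymp\delta$, where $\delta=\alpha^{-2/3}$.

*Lower bound.* Let $d(w)$ be the distance to $\{1,\kappa\}$. Comparison with the Cauchy transform of the arcsine law gives $vK_J\le Cd^{-1/2}$ on bounded sets.

Fix an endpoint $x_e$ and a small $r_0$. For $r\le r_0$, let $W_r=\{r\le|w-x_e|<2r,\ v\ge r/2\}$, and let $M_r$ be the $\mu$-mass within distance $r$ of $x_e$. Then
$$\omega(W_r)\asymp r^4,\qquad K_J\asymp r^{-3/2}\quad\text{and}\quad K\ge cM_r/r^2\quad\text{on }W_r.\tag{19}$$
Take $\mu=\mu_J$, so that $T\geq0$, and take $r$ a small multiple of $\delta$. Then $K_J\ge2\alpha$ on $W_r$, and $\int T\,d\omega\ge c\delta$.

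*Upper bound.* We use three elementary inequalities:

- $T\le2KK_J$ everywhere;
- $T\le0$ where $K_J\le\alpha$;
- $T\le-KK_J/2$ where $K_J\le\alpha/2$ and $K\ge2K_J$.

The set $\{K_J>\alpha\}$ lies near $[1,\kappa]$ and inside $\mathcal D=\{v\le C\delta^{3/2}d^{-1/2}\}$. Hence $\int T_+\,d\omega\le C\int Y\,d\mu$, where
$$Y(x)=\int_{\mathcal D}\frac{v\,d(w)^{-1/2}}{|w-x|^2}\,dA\le\frac{C\delta^{3/2}}{\max(d(x),\delta)}.\tag{20}$$

To see (20), note that $v/|w-x|^2$ has integral $\pi$ on each horizontal line. Since $d\ge v$, we have $v\le C\delta$ on $\mathcal D$, and so $Y\le C\delta^{1/2}$. The part where $d(w)\ge d(x)/2$ contributes at most $C\delta^{3/2}/d(x)$ in the same way. The rest contributes at most $Cd(x)^{-2}\int_{\mathcal D}v\,d^{-1/2}dA\le C\delta^{5/2}/d(x)^2$.

For any fixed $j_0\ge0$ and large $\alpha$, it follows that
$$\int T_+\,d\omega\le C\delta^{3/2}+C_1\delta^{1/2}\sum2^{j_0-j}M_{r_j},\qquad r_j=2^j\delta .$$
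The sum runs over both endpoints and all $j\ge j_0$ with $r_j\le r_0$, and $C_1$ does not depend on $j_0$.

The terms with $M_{r_j}\le C_2\sqrt{r_j}$ add up to $O(\delta)$. For any other term, (19) shows that the third inequality applies on $W_{r_j}$, if $C_2$ and $j_0$ are large. Enlarging $j_0$ if necessary,
$$\int_{W_{r_j}}T\,d\omega\le-cM_{r_j}\sqrt{r_j}\le-C_1\delta^{1/2}M_{r_j},$$
which cancels that term. The boxes are disjoint, so $\int T\,d\omega\le C\delta$. ∎

On the same scale, the curvature term of [1] is $1/(24\alpha)$. The leading correction in high dimension is larger, and it comes from the two edges of the spectrum.

## VI. Conclusions and outlook

We studied the hardest spectrum in $M(s)$ when the sample size is proportional to the dimension. It always has two end atoms, it reduces to them for small samples, and it can acquire a continuous part at finite $s$ and $\alpha$.

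The phase diagram is not complete. Our results place the largest ratio up to which two atoms suffice for every $s$ between $(3-\sqrt5)/2$ and $\alpha_*$. We have proved that the continuum exists only near the transition. Whether it persists for all larger $\alpha$ is open, as is the sharp constant in Theorem 5.

## Appendix A. Proof of Proposition 1

*Step 1: the information of an orbit.* Put
$$\mathcal H(\mu)=\Sigma(\lambda)+|1-\alpha|\int\log y\,d\lambda+\alpha\int\log x\,d\mu .$$
By (5), $d\lambda\le Cy^{-1/2}dy$, so all terms are finite. Let $P=UDU^T$, with $U$ Haar distributed and $\mu_D\to\mu$.

The law of $X$ is invariant under rotations on both sides. For such a law, with ordered singular values $s_i$, the differential entropy is
$$h(X)=h\big((s_i)_i\big)+\mathbb E\log\mathcal J+c_{m,N},\qquad\mathcal J=\prod_{i<j}|s_i^2-s_j^2|\prod_is_i^{|m-N|}.$$
Second moments give $h((s_i)_i)\le Cm$. Truncating the logarithms from below, we get
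$$\limsup\frac2{m^2}\big(h(X)-c_{m,N}\big)\le\Sigma(\lambda)+|1-\alpha|\int\log y\,d\lambda.\tag{21}$$

For the converse we use the continuity argument of Polyanskiy and Wu [17]. Form $\tilde X$ from the singular vectors of $X$, replacing the $s_i^2$ by an ordered independent sample from $\lambda/\min(\alpha,1)$. Its singular values have entropy $O(m\log m)$. So (21) holds for $\tilde X$ as a limit, with equality. Also $\mathbb E\|X-\tilde X\|_F^2=o(m)$.

The density $p$ of $X$ is a Gaussian mixture satisfying $\|\nabla\log p(X)\|_F\le\kappa N\|X\|_F$. Therefore
$$h(\tilde X)\le-\mathbb E\log p(\tilde X)\le h(X)+o(m^2).$$
Subtracting $h(X|U)$ and comparing with $D=I_m$ gives $2I(U;X)/m^2\to\mathcal H(\mu)-\mathcal H(\delta_1)$. Step 2 identifies this limit with $\Phi(\mu)$. As the sequence $\mu_D\to\mu$ was arbitrary, the limit is continuous and the convergence is uniform in $D$.

Averaging a prior over rotations does not decrease its information. Rounding the eigenvalues to a grid of mesh $1/m$ costs $O(1)$ in relative entropy, so $I(D;X)=O(m\log m)$. The chain rule gives, uniformly in $\Pi$,
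$$2I(\Pi)/m^2\le\mathbb E_\Pi\Phi(\mu_P)+o(1).\tag{22}$$
Together with the strict concavity proved in Step 3, this yields (1) and (2) of the proposition.

*Step 2: the formula (6).* Write $z=y-i\tau$ and $S(\tau)=\iint\log|2\tau+i(y-y')|\,d\rho\,d\rho$. Plancherel's theorem gives $\int|G'(y-i\tau)|^2dy=\frac\pi4S'''(\tau)$. Let $G_1,S_1$ correspond to $\delta_1$. Integrating by parts,
$$\frac2\pi\int_{\mathbb C^-}\tau^2\big(|G_1'|^2-|G'|^2\big)dA=\lim_{\tau\downarrow0}\,(S-S_1)(\tau).$$
The self-interactions of the atoms at zero cancel on the right, and the other boundary terms vanish by dominated convergence.

The integral converges absolutely. Indeed, $\lambda$ has finite energy and the integrand is $O(|z|^{-3})$ at infinity. For $\alpha>1$, the functions $G$ and $G_1$ have the same isolated pole at zero, so the integrand is bounded there.

By (4), the substitution $w=G(z)$ turns $\frac2\pi\alpha^2\tau^2|G'|^2dA$ into $(\alpha-K)_+^2d\omega$. Apply it to each term on $|z|<T$, also removing $|z|<1/T$ if $\alpha>1$. The two resulting cutoffs in $w$ differ by sets of $\omega$-measure $o(1)$. Hence the first term of (6) is the increment, from $\delta_1$ to $\mu$, of
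$$\Sigma(\lambda)+2(\alpha-1)_+\int\log y\,d\lambda .$$

Next, for $z<0$,
$$\int\log|z-y|\,d\rho=zG-1-\log|G|+\frac1\alpha\int\log(1-G/x)\,d\mu,$$
since both sides have derivative $G$ and their difference vanishes at $-\infty$. Letting $z\uparrow0$ gives
$$\int\log y\,d\lambda+\int\log x\,d\mu=\begin{cases}L(\mu)-\alpha,&\alpha<1,\\-1-(\alpha-1)\log(1-1/\alpha),&\alpha>1.\end{cases}\tag{23}$$
As $|1-\alpha|-2(\alpha-1)_+=1-\alpha$, we obtain $\mathcal H(\mu)-\mathcal H(\delta_1)=\Phi(\mu)$.

*Step 3: concavity and the derivative.* The function $K$ is linear in $\mu$, and $L$ is a minimum of affine functions, so $\Phi$ is concave. It is strictly concave because $K<\alpha$ near $w=0$, where $K$ determines $\mu$.

Since $\int|e_x-e_1|\,d\omega$ is bounded on $[1,\kappa]$, the first term of (6) has first variation
$$2\int(\alpha-K)_+(e_x-e_1)\,d\omega=\frac{2\alpha}\pi\int_{\mathbb C^-}\tau\,\Delta f\,dA,\qquad f=\operatorname{Im}G\,\log\Big|\frac{G-x}{G-1}\Big|.\tag{24}$$
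Put $A(\tau)=\int f(y-i\tau)\,dy$. We have $|f|\le|x-1|$, and $f=O(\tau/|z|^2)$ at infinity. Therefore
$$A(0^+)=\frac\pi\alpha\int\log\Big|\frac{w-x}{w-1}\Big|d\lambda,\qquad A(\infty)=\pi\log x .$$
The last integral in (24) is $\int\tau A''\,d\tau=A(0^+)-A(\infty)$. The first variation of $L$ is $\log(x+u)$. Adding the terms gives (7) up to a constant, which proves (3). Dominated convergence on the left of (24) proves (4). ∎

## Appendix B. Proof of Lemma 3

We begin with a fact about perturbed Joukowski maps. Let $j$ be holomorphic, real on the real axis, and close to $\zeta+c^2/\zeta$ on an annulus containing $|\zeta|=c$. Its divided difference $j[\zeta,\zeta']$ is close to $1-c^2/(\zeta\zeta')$.

By the implicit function theorem, $j[\zeta,\zeta']=0$ defines a holomorphic map $\zeta'=\iota(\zeta)$ close to $c^2/\zeta$. Likewise, $j[\zeta,\bar\zeta]=0$ defines an analytic curve close to the circle. On this curve $\iota(\zeta)=\bar\zeta$, and $j$ is real. It is monotone on each half of the curve, because $j'$ vanishes only at the two real points.

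*The unknown.* Fix $\varrho=\sqrt\sigma/3$. Let $\mathcal A$ be the Banach algebra of Laurent series with real coefficients and norm $\sum|c_n|\varrho^n$. Let $[\,\cdot\,]_-$ be the projection onto the subspace $\mathcal A_-$ of nonpositive powers. For $f\in\mathcal A_-$ close to $\sigma/\zeta$, put
$$W(\zeta)=\zeta+f(\zeta),\qquad z(\zeta)=Z^0(W(\zeta))-1/\zeta .$$

By the fact above and the argument principle, $W$ maps the exterior of a curve near $|\zeta|=\sqrt\sigma$ conformally onto the complement of an interval. Hence $1/W^{-1}$ is the Cauchy transform of a probability measure $\nu$ with a continuous density, positive in the interior of that interval. This way of producing a positive measure is due to Bercovici and Voiculescu [18].

With this $\nu$ we have $z=Z\circ W$, which is close to $-\gamma(\zeta+a^2/\zeta)$. Let $C$ and $\iota$ be the associated curve and map. For large $R$, the map $\iota$ is defined on $\varrho\le|\zeta|\le2a$. Set $\Gamma=W(C)$. Then (14) reads
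$$E(x)=V(x)+\frac1{2\pi i}\oint_C\frac{(W-W\circ\iota)\,dz}{x-W}.\tag{25}$$
Denote its restrictions to the two sides of $\Gamma$ by $E_{\rm in}$ and $E_{\rm out}$.

*The equation.* Between $|\zeta|=\varrho$ and $C$, put $W^*=W\circ\iota$ and
$$\mathcal E=E_{\rm out}(W^*)-(W^*-W)\,Z'(W^*).$$
By Plemelj's formula, $\mathcal E=E_{\rm in}(W^*)$ on $C$.

Suppose that $[\mathcal E]_-=0$. Then $\mathcal E$ extends holomorphically inside $C$ and vanishes at $0$. Glue the inside of $C$ to the inside of $\Gamma$ by $W^*$. The functions $\mathcal E$ and $E_{\rm in}$ together define a holomorphic function on a compact Riemann surface, so both vanish identically. It therefore suffices to solve $[\mathcal E]_-=0$.

The map $(f,Z^0,V)\mapsto[\mathcal E]_-\in\mathcal A_-$ is smooth. Indeed, on $|\zeta|=\varrho$ we have $W^*=Z^{-1}(z)$, with values near a fixed ellipse well outside $\Gamma$. The functions $Z^{-1}$, $Z'$ and $E_{\rm out}$ are holomorphic on fixed neighbourhoods of the relevant curves, and they depend smoothly on the data there. For $E_{\rm out}$, move the contour in (25) to $|\zeta|=a$. The holomorphic functional calculus in $\mathcal A$ then gives the claim.

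*The unperturbed solution.* Take $Z^0=-\gamma w$, $V=-w/a^2$ and $f=\sigma/\zeta$. Then $\nu$ is the semicircle law, $\iota(\zeta)=a^2/\zeta$, and
$$(W-W^*)\,dz=-a^{-2}(\zeta-a^2/\zeta)^2\,d\zeta/\zeta .$$
The total charge is $2$. Expanding (25) at $\zeta=\infty$ gives $E_{\rm in}(x)=V(x)+x/a^2=0$.

*The linearization.* Perturb $f$ by $\zeta^{-n}$, with $n\geq0$. Move the contour slightly outside $|\zeta|=a$, and let a dot denote the variation at fixed $z$. Then
$$\dot W\,dz=\zeta^{-n}(dz+\gamma\,dW)=\zeta^{-n-2}d\zeta,\qquad\dot W^*dz=-a^{-2n-2}\zeta^n\,d\zeta,$$
the second form being the pullback of the first by $\iota$. In the variation of (25), only the second has a residue at infinity. Thus
$$\dot E_{\rm in}(t+\sigma/t)=-\frac{a^{-2n-2}}{2\pi i}\oint\frac{\zeta^{n+1}d\zeta}{(\zeta-t)(\zeta-\sigma/t)}=-a^{-2n-2}\sum_{j=0}^n\sigma^jt^{n-2j}.$$

Since $E_{\rm in}=0$ at the unperturbed solution, the variation of $\mathcal E$ is this expression at $t=a^2/\zeta$. By density of polynomials in $1/\zeta$, the derivative of $[\mathcal E]_-$ with respect to $f$ is
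$$\varphi\mapsto-a^{-2}\Big[\frac\varphi{1-\sigma a^{-4}\zeta^2}\Big]_- .$$
It has the bounded inverse $\varphi\mapsto-a^2[(1-\sigma a^{-4}\zeta^2)\varphi]_-$. The implicit function theorem now provides $f$, and hence $\nu$ and $\Gamma$, depending continuously on $(Z^0,V)$.

*The sign outside $\Gamma$.* Since $E_{\rm in}=0$, Plemelj's formula and analytic continuation give
$$E_{\rm out}(W)=(W-W^*)\,Z'(W)$$
just outside $C$. For real $\zeta$ in a fixed neighbourhood of $C$, on its outer side, $W-W^*$ has the sign of $\zeta$ and $Z'(W)<0$. So $xE(x)<0$ there.

In the unperturbed case the formula holds for all $|\zeta|>a$ and gives
$$E_{\rm out}(W)=-\frac{(\zeta^2-a^2)^2}{a^2\zeta\,(\zeta^2-\sigma)},$$
which has the required strict sign. Uniform convergence preserves this sign on the rest of the range $|x|\le R/2$. ∎
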